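# SCALE-FREE POSTERIOR CORESETS: EXACT KL ENVELOPES AND THE TWO-THIRDS LIMIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how well an evidence subset can approximate the optimal Kullback–Leibler (KL) loss when its selection does not depend on the scale of the omitted logits. Let $\beta$ be the smallest full-posterior mass and $A=(1-\beta)/\beta$. The known envelopes at fixed logit range give the approximation factor $A$. We replace range by the gauge of a single KL ball and derive its exact lower and upper envelopes. At a suitable level their worst ratio is $A^{2/3}$, and for every posterior no scale-free rule does better. A mixed-integer linear program with $O(\varepsilon^{-1}m\log m)$ constraints, for $m$ hypotheses, attains this factor up to $1+\varepsilon$. Using $N$ balls gives the factor $A^{2/(2N+1)}$. For fixed $N$ and $\beta\to0$, the optimal worst-case factor for $N$ subsets is asymptotic to $(A/(2N-1))^{2/(2N+1)}$. The lower bounds persist under KL descent with any fixed exchange radius. When the scale is known exactly, one mixed-integer linear program achieves the factor $1+\varepsilon$.

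## 1 INTRODUCTION

A selection objective should rank evidence subsets nearly as their posterior losses do. This raises three questions. How much can KL vary among residuals with the same objective value? Which objective makes that variation smallest? Can it be minimized by a mixed-integer linear program (MILP)? We answer them for unit-weight posterior coresets, which retain exactly $k$ of $n$ additive evidence atoms.

Anonymous (2026) answered the first question for the range of the omitted logits. Their main theorem gives the exact KL envelopes at a fixed posterior. It implies that a range minimizer is within the factor $A=(1-\beta)/\beta$ of the KL optimum, and they show that this factor is sharp for range. Range is MILP-representable. It is also scale-free: its minimizers, and hence its guarantee, survive multiplication of all residuals by an unknown positive constant. However, $A$ is large for a peaked posterior.

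Our first contribution lowers the factor while keeping both properties. We compute the exact envelopes for the gauge of every KL ball and select a ball whose envelope ratio is $A^{2/3}$ (Theorem 1). This is optimal among all scale-free rules, separately for each posterior. The proof rests on a comparison of the two directions of KL, which reduces every posterior to its least likely hypothesis.

The second contribution quantifies the value of further solves. The best of $N$ gauge minimizers has factor $A^{2/(2N+1)}$ at all scales simultaneously (Theorem 3). We show that the exponent is optimal and find the leading constant (Theorem 4). Finally, the same envelopes remove $\beta$ from the factor when the scale is known (Proposition 5). Table 1 compares the guarantees.

| Initialization | Scale-free | Factor | Approximate value at $\beta=10^{-6}$ |
|---|---|---|---|
| Range (Anonymous, 2026) | yes | $A$ | $10^6$ |
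| One KL ball | yes | $A^{2/3}$ | $10^4$ |
| Two KL balls | yes | $A^{2/5}$ | $251$ |
| Four KL balls | yes | $A^{2/9}$ | $22$ |
| One MILP at a known scale | no | $1+\varepsilon$ | $1+\varepsilon$ |

Table 1: **Guarantees under exact initialization.** The MILP versions of the KL-ball objectives incur an additional factor $1+\varepsilon$.

## 2 Gauge geometry at a fixed posterior

Fix a positive posterior $P$ on $m\ge2$ hypotheses and atoms $\ell_1,\dots,\ell_n\in\mathbb R^m$. Retaining $S\subseteq[n]$, with $|S|=k$, leaves the residual $r_S=\sum_{i\notin S}\ell_i$ and the posterior $Q_S=\operatorname{softmax}(\log P-r_S)$. The loss is $D_{\rm KL}(P\|Q_S)=J(r_S)$, where

$$J(r)=\mathbb E_P r+\log\mathbb E_Pe^{-r}.\tag{1}$$

Label the hypotheses so that $P_1=\beta=\min_hP_h$, and put $\bar\beta=1-\beta$ and $A=\bar\beta/\beta$. We assume $\beta<1/2$. The only excluded posterior is $(1/2,1/2)$, for which range already determines KL.

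Write $\operatorname{osc}(r)=\max r-\min r$. Theorem 1 of Anonymous (2026) evaluates both extrema of $J$ at fixed range and yields

$$\sup_{x>0}\frac{\max_{\operatorname{osc}(r)=x}J(r)}{\min_{\operatorname{osc}(r)=x}J(r)}=A.\tag{2}$$

Since this is an equality, a smaller ratio requires a different objective. Call $\gamma:\mathbb R^m\to[0,\infty)$ a *scale-free objective* if it is continuous, invariant under common shifts, positive on nonconstant vectors, and satisfies $\gamma(\lambda r)=\lambda\gamma(r)$ for $\lambda\ge0$. Range and posterior standard deviation are examples. So is the gauge of each KL ball:

$$K_d=\{r:J(r)\le d\},\qquad g_d(r)=\inf\{x>0:r/x\in K_d\},\qquad d>0.\tag{3}$$

### 2.1 Exact envelopes for KL balls

Let $\mathbf e_h$ be the $h$th coordinate vector. Moving only the least likely hypothesis gives two loss profiles on $x\ge0$:

$$\begin{aligned}f(x)&=J(x\mathbf e_1)=\beta x+\log(\bar\beta+\beta e^{-x}),\\ F(x)&=J(-x\mathbf e_1)=-\beta x+\log(\bar\beta+\beta e^{x}).\end{aligned}\tag{4}$$

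Both are increasing bijections of $[0,\infty)$. Define

$$s=f^{-1},\qquad t=F^{-1},\qquad c(d)=s(d)/t(d).\tag{5}$$

The ratio $c(d)$ measures the asymmetry of $K_d$ along $\mathbf e_1$. It takes every value in $(1,A)$ (Lemma 6).

**Theorem 1** (Exact and optimal scale-free envelopes)**.** *For all $d>0$ and $x\ge0$,*

$$\begin{aligned}L_d(x)&:=\min_{g_d(r)=x}J(r)=\min\{f(xs(d)),\,F(xt(d))\},\\ U_d(x)&:=\max_{g_d(r)=x}J(r)=\max\{f(xs(d)),\,F(xt(d))\}.\end{aligned}\tag{6}$$

*Multiples of $\mathbf e_1$ attain both extrema, and*

$$\sup_{x>0}\frac{U_d(x)}{L_d(x)}=\max\Big\{c(d)^2,\ \frac{A}{c(d)}\Big\}.\tag{7}$$

*At a level with $c(d)=A^{1/3}$, this supremum is $A^{2/3}$. Conversely, every scale-free objective $\gamma$ satisfies*

$$\sup\Big\{\frac{J(r)}{J(r')}:\gamma(r)=\gamma(r')>0\Big\}\ge A^{2/3}.\tag{8}$$

*If $\gamma(-r)=\gamma(r)$ for all $r$, the supremum in (8) is at least $A$.*

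**The mechanism.** The radial derivative of $J$ is the sum of forward and reverse KL. At a given forward KL, reverse KL is smallest along $\mathbf e_1$ and largest along $-\mathbf e_1$. The loss along any ray therefore grows no more slowly than $f$ and no faster than $F$, after the three curves are aligned at level $d$. The two terms in (7) come from very small and very large residuals. Balancing them produces the exponent $2/3$ (Appendix B).

**Asymmetry and evaluation.** By (2) and the last assertion of the theorem, range is optimal among symmetric objectives. No posterior-weighted norm, including standard deviation, improves its worst ratio. The gain comes from treating $r$ and $-r$ differently. Both envelopes in (6), and the optimal level, depend on $P$ only through $\beta$. Evaluating them requires scalar root finding, whereas the upper range envelope is a maximum over subsets of hypotheses.

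## 3 Selection guarantees and matching limits

### 3.1 Linear initialization

For $\rho\ge1$, call a closed convex set $B$ *$\rho$-accurate at level $d$* if $K_d\subseteq B\subseteq K_{\rho d}$. Its gauge is defined as in (3).

**Proposition 2** (A small linear formulation)**.** *For all $d>0$ and $\eta\in(0,1]$, there is a $(1+2\eta)$-accurate set at level $d$ whose gauge is minimized over $k$-subsets by a MILP with $n$ binary variables, $m+2$ continuous variables, and $O(\eta^{-1}m\log m)$ constraints.*

The number of constraints does not depend on $\beta$, $d$, or the atoms. Appendix C.1 states the program.

### 3.2 Certificates valid at every scale

For a nonempty family $\mathcal F$ of subsets and a scale $\lambda>0$, let

$$D_*(\lambda)=\min_{S\in\mathcal F}J(\lambda r_S).$$

The original problem is $\lambda=1$. Other values describe residuals whose common strength is miscalibrated, with $P$ held fixed.

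**Theorem 3** (From $N$ gauge solves to KL quality)**.** *Let $N\ge1$, and choose levels with $c(d_j)=A^{(2j-1)/(2N+1)}$ for $1\le j\le N$. Let $\gamma_j$ be the gauge of a $\rho$-accurate set at level $d_j$, and let $S_j$ minimize $\gamma_j(r_S)$ over $\mathcal F$. Then*

$$\min_{1\le j\le N}J(\lambda r_{S_j})\le\rho^2A^{2/(2N+1)}\,D_*(\lambda)\qquad\text{for every }\lambda>0.\tag{9}$$

*Any solver bound $0\le a\le\min_{S\in\mathcal F}\gamma_j(r_S)$ also certifies $D_*(\lambda)\ge L_{d_j}(\lambda a)$.*

With $N=1$, this replaces the factor $A$ in Corollary 2 of Anonymous (2026) by $\rho^2A^{2/3}$. Subsequent KL-decreasing refinement preserves the bound. The family $\mathcal F$ is arbitrary, so it may include a range constraint when a log-odds certificate is also wanted.

For $N>1$, the main case is an optimum that lies between two chosen levels. The lower ball then controls $t$ of the selected loss, and the upper ball controls $s$. Their product controls the loss itself, because $s(d)t(d)/d$ is nondecreasing (Lemma 7 and Appendix C.2).

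### 3.3 The exponents are necessary

Now let $\mathcal F$ consist of all $k$-subsets. Define $\kappa_N(P)$ as the infimum of all $\kappa$ such that every instance with posterior $P$ has subsets $S_1,\dots,S_N\in\mathcal F$ with

$$\min_jJ(\lambda r_{S_j})\le\kappa D_*(\lambda)\qquad\text{for every }\lambda>0.$$

The definition places no restriction on how the subsets are found. Hence $\kappa_N(P)$ is a lower bound on the factor of every deterministic rule whose $N$ outputs are unchanged by rescaling the atoms at fixed $P$.

**Theorem 4** (Optimal scale-free factors)**.**

*(a) For every $P$, $\kappa_1(P)=A^{2/3}$.*

*(b) Suppose two hypotheses have mass $\beta$. Then $\frac12A^{1/(2N)}\le\kappa_N(P)\le A^{2/(2N+1)}$ for every $N$. For fixed $N$, uniformly over such posteriors,*

$$\kappa_N(P)=(1+o(1))\Big(\frac{A}{2N-1}\Big)^{2/(2N+1)}\qquad(\beta\to0).\tag{10}$$

*Both upper estimates hold without the assumption of tied masses.*

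*(c) Fix $N$ scale-free objectives, an exchange radius $q\ge1$, and $\kappa\ge1$ strictly below an applicable lower bound from (a) or (b). There are an instance with posterior $P$ and a scale $\lambda$ such that each objective has a unique minimizer, each minimizer is a strict local KL minimum under exchanges of at most $q$ atoms, and each has loss greater than $\kappa D_*(\lambda)$.*

Thus (10) is the worst case over posteriors with smallest mass $\beta$. Part (b) also shows that $\Theta(\log(1/\beta))$ subsets are necessary and sufficient for any fixed factor greater than one. Part (c) needs no certificate constraint on the exchanges. Appendix D contains the constructions.

### 3.4 A known scale removes the mass dependence

Direct minimization of $J$ has factor one, but it is a nonlinear problem. A finite tangent approximation of $J$ has no relative accuracy near zero. Theorem 1 repairs this, since the gauge of a small ball ranks all smaller residuals almost correctly.

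**Proposition 5** (One linear initialization at a known scale)**.** *For $\varepsilon\in(0,1]$, there is a MILP over $k$-subsets with $n$ binary variables, $O(m)$ continuous variables, and $O\big(\varepsilon^{-1}m\log\frac1{\beta\varepsilon}\big)$ constraints, every optimal subset $S$ of which satisfies $J(r_S)\le(1+\varepsilon)D_*(1)$.*

Accurate knowledge of the scale matters here. If $\lambda$ is known only to lie in $[1,R]$, for a fixed $R>1$, a single subset must lose a factor $\Omega_R(A^{(1-1/R)/2})$ in the worst case. Appendix E proves both statements.

## 4 Related work

**Closest results.** The coreset model, the range envelopes, and the conversion of a solver bound into a KL certificate are due to Anonymous (2026). Our Lemma 10 extends their two-block exchange obstruction to several blocks. Distribution-free comparisons between range and divergences appear in Dong et al. (2020) and Cohen & Fausti (2024). Wang et al. (2026) compute the least KL needed to change one prescribed log-odds margin. Berend et al. (2014) study KL at a fixed reference under a total-variation constraint. Sason (2026) gives sharp KL bounds under two chi-squared constraints, with both distributions free.

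**Tools.** For uniform $P$, the upper half of Lemma 8 is equivalent to the extremal result behind the nonlinear 1-log-Sobolev inequality of Gu & Polyanskiy (2023). Equal-weight problems of this type are also treated by Cîrtoaje (2007). Reduction to the smallest atom is familiar from log-Sobolev and hypercontractive inequalities (Diaconis & Saloff-Coste, 1996; Wolff, 2007). Our proof for arbitrary $P$ uses the classical sign-change method (Karlin & Novikoff, 1963). The gauge (3) is the Luxemburg construction from Orlicz spaces. The linear formulation combines the certainty-equivalent representation of Ben-Tal & Teboulle (2007) with polyhedral outer approximation (Lubin et al., 2016). Small sets of solutions that serve a family of objectives are studied as portfolios by Gupta et al. (2023; 2025). Our contributions are the envelopes (6), their optimality, and the resulting approximation factors.

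**Limitations.** Like the range guarantee, our factors assume additive scores, exact arithmetic, and exact solution of the initialization problem. They do not give polynomial-time algorithms. Unlike range, the new objectives use $P$. For $N\ge2$, the optimal factor is determined only asymptotically and in the worst case over posteriors. We report no experiments and make no claim about nonadditive neural models.

## 5 Conclusion

The gauge of one suitably chosen KL ball reduces the envelope ratio from $(1-\beta)/\beta$ to its two-thirds power. No scale-free selection rule improves on this for any posterior. Using $N$ balls gives the optimal exponent $2/(2N+1)$, and small mixed-integer linear programs attain these guarantees to any prescribed accuracy.

## A BASIC PROPERTIES AND THE BINARY PROFILES

The function $J$ is smooth, convex, and shift-invariant. By Jensen's inequality it is nonnegative and vanishes exactly on constant vectors. Shifting to $\min r=0$ shows that

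$$J(r)\ge\beta\operatorname{osc}(r)+\log\beta.\tag{11}$$

For nonconstant $r$, the map $\lambda\mapsto J(\lambda r)$ is therefore an increasing bijection of $[0,\infty)$, and $g_d(r)$ is the unique $x>0$ with $J(r/x)=d$. On constant vectors $g_d$ vanishes.

**Lemma 6** (Profile comparisons)**.** *Let $x,d>0$ and $u\ge1$.*

*(i) $f(x)\le F(x)\le\min\{A,e^x\}f(x)$.*

*(ii) $uf(x)\le f(ux)\le u^2f(x)$ and $uF(x)\le F(ux)$. Also $s(ud)\le us(d)$ and $t(ud)\le ut(d)$.*

*(iii) As $x\to0$, both profiles are asymptotic to $\beta\bar\beta x^2/2$. As $x\to\infty$, $f(x)\sim\beta x$ and $F(x)\sim\bar\beta x$.*

*(iv) The function $c$ is continuous and at least one, with limits $1$ at zero and $A$ at infinity.*

*Proof.* Differentiation gives

$$f'(x)=\beta\bar\beta\,\frac{e^x-1}{\beta+\bar\beta e^x},\qquad F'(x)=\beta\bar\beta\,\frac{e^x-1}{\bar\beta+\beta e^x}.\tag{12}$$

Thus $1\le F'(x)/f'(x)\le\min\{A,e^x\}$, and integration proves (i). Next,

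$$\frac{xf''(x)}{f'(x)}=\frac{x}{w(x)},\qquad w(x)=\bar\beta(e^x-1)+\beta(1-e^{-x}).\tag{13}$$

We have $w(0)=0$, $w'(0)=1$, and $w''(x)=\bar\beta e^x-\beta e^{-x}\ge0$. Hence $x/w(x)$ is nonincreasing and at most one. It follows that $f'(ux)\le uf'(x)$, which integrates to $f(ux)\le u^2f(x)$. The rest of (ii) follows from convexity and $f(0)=F(0)=0$. Part (iii) follows from (12), and (iv) follows from (i) and (iii). □

**Lemma 7** (Product of the inverse profiles)**.** *The function $d\mapsto s(d)t(d)/d$ is nondecreasing.*

*Proof.* Abbreviate $s=s(d)$ and $t=t(d)$, so $s\ge t$. The derivative of $\log(st/d)$ with respect to $\log d$ is

$$\frac{f(s)}{sf'(s)}+\frac{F(t)}{tF'(t)}-1=\int_0^1\Big[\frac{f'((1-u)s)}{f'(s)}+\frac{F'(ut)}{F'(t)}-1\Big]du.\tag{14}$$

For $v\in(0,1)$, the ratio $f'(vx)/f'(x)$ is nondecreasing in $x$. Indeed, by (13) its logarithmic derivative with respect to $\log x$ is $vx/w(vx)-x/w(x)\ge0$. Replacing $s$ by $t$ therefore cannot increase the integrand in (14).

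Put $T=e^t$ and $z=e^{ut}\in[1,T]$. By (12), the resulting integrand is

$$\begin{aligned}&\frac{T-z}{T-1}\cdot\frac{\bar\beta T+\beta}{\bar\beta T+\beta z}+\frac{z-1}{T-1}\cdot\frac{\bar\beta+\beta T}{\bar\beta+\beta z}-1\\&\qquad=\frac{\beta(z-1)(T-z)}{T-1}\Big(\frac1{\bar\beta+\beta z}-\frac1{\bar\beta T+\beta z}\Big)\ge0.\qquad\square\end{aligned}$$

## B PROOF OF THE EXACT GAUGE ENVELOPES

### B.1 REVERSE KL AT FIXED FORWARD KL

All probabilities and expectations here are under $P$. For a residual $r$, let $Y_r=e^{-r}/\mathbb Ee^{-r}$ be the likelihood ratio of the tilted posterior. Then $\mathbb EY_r=1$ and $\mathbb E\log Y_r=-J(r)$. The reverse KL is $J^\dagger(r)=\mathbb E[Y_r\log Y_r]$.

**Lemma 8** (The least likely hypothesis is extremal)**.** *If $J(r)=d>0$, then*

$$J^\dagger(s(d)\mathbf e_1)\le J^\dagger(r)\le J^\dagger(-t(d)\mathbf e_1).$$

*Proof.* Let $Y=Y_r$, and let $Z$ be the likelihood ratio of either comparison residual. Both variables are nonconstant with mean one. Thus $Z$ takes two values $z_1<1<z_2$, and $\min Y<1<\max Y$. Set

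$$\Delta(y)=\Pr(Z>y)-\Pr(Y>y).$$

This function has compact support in $(0,\infty)$, and $\mathbb E\varphi(Z)-\mathbb E\varphi(Y)=\int\varphi'\Delta$ for every $\varphi\in C^1(0,\infty)$. Taking $\varphi(y)=y$ and $\varphi(y)=\log y$ gives $\int\Delta(y)\,dy=\int\Delta(y)y^{-1}dy=0$. Consequently, for all real $a,b$,

$$\mathbb E[Z\log Z]-\mathbb E[Y\log Y]=\int_0^\infty\Big(\log y-a-\frac by\Big)\Delta(y)\,dy.\tag{15}$$

Given $0<y_1<y_2$, choose $a,b$ so that the expression in parentheses vanishes at both points. It is convex as a function of $1/y$. It is therefore nonpositive on $[y_1,y_2]$ and nonnegative elsewhere.

For the residual $-t(d)\mathbf e_1$, we have $\Pr(Z=z_2)=\beta$. Take $y_1=z_1$ and $y_2=\max Y$.

- For $y<y_1$, $\Pr(Z>y)=1$, so $\Delta(y)\ge0$.
- For $y_1\le y<y_2$, $\Pr(Z>y)\le\beta\le\Pr(Y>y)$, because every hypothesis has mass at least $\beta$. Hence $\Delta(y)\le0$.
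- For $y\ge y_2$, $\Pr(Y>y)=0$, so $\Delta(y)\ge0$.

The integrand in (15) is nonnegative, which proves the upper bound.

For the residual $s(d)\mathbf e_1$, we have $\Pr(Z=z_2)=\bar\beta$. Take $y_1=\min Y$ and $y_2=z_2$. Below $y_1$ we have $\Pr(Y>y)=1$, and from $y_2$ onward we have $\Pr(Z>y)=0$. So $\Delta\le0$ in both regions. Between them, $\Pr(Z>y)\ge\bar\beta\ge\Pr(Y>y)$. The integrand in (15) is now nonpositive, which proves the lower bound. □

### B.2 GROWTH ALONG RAYS

**Lemma 9** (Radial monotonicity)**.** *For nonconstant $r$, the function $s(J(\lambda r))/\lambda$ is nondecreasing in $\lambda>0$, and $t(J(\lambda r))/\lambda$ is nonincreasing.*

*Proof.* Let $j(\lambda)=J(\lambda r)$ and $Y=Y_{\lambda r}$. Since $\log Y+\lambda r$ is constant and $\mathbb EY=1$,

$$\lambda j'(\lambda)=\mathbb E[\lambda r(1-Y)]=\mathbb E[(Y-1)\log Y]=J(\lambda r)+J^\dagger(\lambda r).$$

The same identity holds along $\pm\mathbf e_1$. With $d=j(\lambda)$, Lemma 8 therefore gives

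$$s(d)f'(s(d))\le\lambda j'(\lambda)\le t(d)F'(t(d)).$$

By the inverse function rule, $(\log s\circ j)'(\lambda)\ge1/\lambda\ge(\log t\circ j)'(\lambda)$. □

### B.3 ENVELOPES AND THEIR OPTIMAL RATIO

*Proof of Theorem 1.* The case $x=0$ is immediate. Suppose $g_d(r)=x>0$, so $J(r/x)=d$. Apply Lemma 9 to $r/x$ at the scales $1$ and $x$. This gives

$$\begin{aligned}F(xt(d))&\le J(r)\le f(xs(d))&&(x\le1),\\ f(xs(d))&\le J(r)\le F(xt(d))&&(x\ge1).\end{aligned}$$

The residuals $xs(d)\mathbf e_1$ and $-xt(d)\mathbf e_1$ have gauge $x$ and attain these values. This proves (6).

Put $c=c(d)\ge1$ and $y=xt(d)$. By Lemma 6(i) and (ii),

$$\frac{U_d(x)}{L_d(x)}=\frac{f(cy)}{F(y)}\le c^2\quad(x\le1),\qquad\frac{U_d(x)}{L_d(x)}=\frac{F(y)}{f(cy)}\le\frac Ac\quad(x\ge1).$$

By Lemma 6(iii), these bounds are the limits as $x\to0$ and $x\to\infty$, respectively. This proves (7). A level with $c(d)=A^{1/3}$ exists by Lemma 6(iv).

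For any scale-free $\gamma$, set $u=\gamma(-\mathbf e_1)/\gamma(\mathbf e_1)$. The residuals $-y\mathbf e_1$ and $uy\mathbf e_1$ have the same objective value. The same two limits show that the supremum in (8) is at least $\max\{u^2,A/u\}\ge A^{2/3}$. For symmetric $\gamma$ we have $u=1$, and this maximum equals $A$. □

## C LINEAR FORMULATIONS AND APPROXIMATION GUARANTEES

### C.1 A POLYHEDRAL KL BALL

*Proof of Proposition 2.* Let $\psi_h(y)=P_h(e^{-y}-1+y)$. Minimizing over a scalar $z$ gives

$$J(r)=\min_z\sum_h\psi_h(r_h-z),\tag{16}$$

with minimizer $z=-\log\mathbb E_Pe^{-r}$.

Put $\delta=d/m$ and $I=\lceil\log(m+1)/\log(1+\eta)\rceil$. For each $h$, take as nodes the $2I+1$ solutions of

$$\psi_h(y)+\delta=\delta(1+\eta)^i,\qquad0\le i\le I.$$

Let $\widetilde\psi_h$ be the maximum of the tangents to $\psi_h$ at these nodes. Zero is a node, so $0\le\widetilde\psi_h\le\psi_h$. Between consecutive nodes, $\widetilde\psi_h$ is at least the value of $\psi_h$ at the node nearer zero, while $\psi_h$ is at most its value at the other node. Hence, between the two outermost nodes,

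$$\psi_h+\delta\le(1+\eta)(\widetilde\psi_h+\delta).\tag{17}$$

Beyond them, $\widetilde\psi_h>\delta(1+\eta)^I-\delta\ge d$.

Let $B$ be the polyhedron of all $r$ such that $\sum_h\widetilde\psi_h(r_h-z)\le d$ for some $z$. It contains $K_d$ by (16). For $r\in B$, each summand is at most $d$, so (17) applies to each. Summing gives $J(r)+d\le2(1+\eta)d$. Thus $B\subseteq K_{(1+2\eta)d}$.

With $\xi_i$ indicating a retained atom, the program is

$$\begin{aligned}\min\ x\quad\text{subject to}\quad&\xi\in\{0,1\}^n,\quad\sum_i\xi_i=k,\quad x\ge0,\quad\sum_hw_h\le dx,\\&w_h\ge\alpha\Big(\sum_i(1-\xi_i)\ell_{ih}-z\Big)+\theta x,\end{aligned}\tag{18}$$

where the last constraint is imposed for each $h$ and each chosen tangent $y\mapsto\alpha y+\theta$ of $\psi_h$. For a fixed subset $S$, a value $x>0$ is feasible exactly when $r_S/x\in B$. At $x=0$, the zero tangents force $w=0$, and tangents with slopes of both signs then force $r_S$ to be constant. So the least feasible $x$ is the gauge of $B$ at $r_S$. The program has $m(2I+1)+O(1)$ constraints. □

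### C.2 COMBINING SEVERAL LEVELS

*Proof of Theorem 3.* The inclusions defining accuracy give $g_{\rho d_j}\le\gamma_j\le g_{d_j}$. Hence $g_{d_j}(\lambda r_S)\ge\lambda a$ for every $S\in\mathcal F$. The certificate follows from Theorem 1 and the monotonicity of $L_{d_j}$.

Rescaling does not change the minimizers $S_j$, so it suffices to prove (9) at $\lambda=1$. Let $r^*$ be a KL-optimal residual, and write

$$D=J(r^*),\qquad E=\min_jJ(r_{S_j}),\qquad x_j=\gamma_j(r^*),\qquad c_j=c(d_j).$$

If $D=0$, then $x_j=0$. Every $r_{S_j}$ is then constant, and $E=0$.

Assume $D>0$, so that $x_j>0$. Since $\gamma_j(r_{S_j})\le x_j=\gamma_j(r^*)$, accuracy gives

$$J(r_{S_j}/x_j)\le\rho d_j,\qquad J(r^*/x_j)\ge d_j.$$

If $x_j\le1$, Lemmas 9 and 6(ii) give $s(E)\le x_js(\rho d_j)\le\rho x_js(d_j)$ and $t(D)\ge x_jt(d_j)$. If $x_j\ge1$, they give $t(E)\le\rho x_jt(d_j)$ and $s(D)\ge x_js(d_j)$. Eliminating $x_j$ yields

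$$x_j\le1\ \Longrightarrow\ s(E)\le\rho c_j\,t(D),\qquad\quad x_j\ge1\ \Longrightarrow\ t(E)\le\frac{\rho\,s(D)}{c_j}.\tag{19}$$

There are three cases. If $x_1\le1$, then (19) and Lemma 6 give

$$E\le f(\rho c_1t(D))\le\rho^2c_1^2f(t(D))\le\rho^2c_1^2D.\tag{20}$$

If $x_N\ge1$, they give

$$E\le F\big(\rho s(D)/c_N\big)\le A\rho^2f\big(s(D)/c_N\big)\le\rho^2\frac A{c_N}D.\tag{21}$$

Otherwise some $j$ satisfies $x_j\ge1\ge x_{j+1}$. Multiply the two corresponding inequalities in (19). Since $E\ge D$, Lemma 7 gives

$$\frac ED\le\frac{s(E)t(E)}{s(D)t(D)}\le\rho^2\frac{c_{j+1}}{c_j}.\tag{22}$$

So far the levels were arbitrary. For the stated levels, $c_1^2=c_{j+1}/c_j=A/c_N=A^{2/(2N+1)}$. □

## D LOWER BOUNDS AND THE LEADING CONSTANT

### D.1 FROM RESIDUALS TO UNIT-WEIGHT INSTANCES

Call nonconstant vectors $v_0,\dots,v_N$ *$\kappa$-separated* if there are positive scales $\lambda_0,\dots,\lambda_N$ such that

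$$J(\lambda_iv_j)>\kappa J(\lambda_iv_i)\qquad\text{whenever }j\ne i.$$

**Lemma 10** (Realization)**.** *If $\kappa\ge1$ and a $\kappa$-separated family exists, then $\kappa_N(P)\ge\kappa$, and the conclusion of Theorem 4(c) holds for this $\kappa$.*

*Proof.* Fix $q\ge1$, and put $p=q+1$, $n=(N+1)p$, and $k=Np$. Omitted sets then have size $p$. For $0\le i\le N$ and a large $M$, let block $i$ contain $q$ copies of $v_i/p+Mp^i\mathbf e_1$ and one copy of $v_i/p-qMp^i\mathbf e_1$. This block sums to $v_i$. Base logits $\log P-\sum_iv_i$ make the full posterior equal to $P$.

In the residual of any omitted set, the coefficient of $M\mathbf e_1$ is $\sum_in_ip^i$ with integers $|n_i|\le q$. Here $n_i=0$ exactly when the set contains none or all of block $i$. Call an omitted set *mixed* if it is not a block. A mixed set has some $n_i\ne0$. For the least such $i$, the sum is not divisible by $p^{i+1}$, so it is a nonzero integer.

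The range of each mixed residual therefore tends to infinity with $M$. By (11), we may choose $M$ so that, at each scale $\lambda_i$, every mixed loss exceeds $\kappa$ times every block loss. Given any $N$ subsets, some block $i$ is the omitted set of none of them. At scale $\lambda_i$, all $N$ losses exceed $\kappa J(\lambda_iv_i)\ge\kappa D_*(\lambda_i)$. Thus $\kappa_N(P)\ge\kappa$.

Now fix $N$ scale-free objectives. Separation is an open condition. We may therefore first multiply the $v_i$ by constants near one so that each objective takes distinct values on them. By compactness modulo shifts, each objective is at least a positive multiple of $\operatorname{osc}$. For large $M$, each thus has a unique minimizer, and that minimizer omits a block. Exchanging between one and $q$ atoms makes the omitted set mixed, which strictly increases KL at every scale $\lambda_i$. □

### D.2 ONE SUBSET

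Take $v_0=-\mathbf e_1$ and $v_1=A^{1/3}\mathbf e_1$. By Lemma 6(iii),

$$\lim_{\lambda\to0}\frac{J(\lambda v_1)}{J(\lambda v_0)}=A^{2/3}=\lim_{\lambda\to\infty}\frac{J(\lambda v_0)}{J(\lambda v_1)}.$$

The pair is $\kappa$-separated for every $\kappa<A^{2/3}$. Lemma 10 and Theorem 3 with $\rho=1$ prove Theorem 4(a).

### D.3 A BOUND FOR EVERY NUMBER OF SUBSETS

Suppose $P_1=P_2=\beta$. For $a,b\ge0$, put $v(a,b)=-a\mathbf e_1+b\mathbf e_2$. With $X=\beta(e^a-1)$ and $W=\beta(1-e^{-b})$,

$$J(v(a,b))=\beta(b-a)+\log(1+X-W).$$

The inequalities $(1+X)(1-W)\le1+X-W\le e^X$ give

$$F(a)+f(b)\le J(v(a,b))\le\beta(b+e^a).\tag{23}$$

The bound $\kappa_N(P)\ge\frac12A^{1/(2N)}$ is trivial if $A^{1/(2N)}\le2$. Otherwise choose $2<H<A^{1/(2N)}$ and $\theta>1$ with $\theta H^{2N}<A$. For $0\le i\le N$, put

$$a_i=H^{-i},\qquad b_i=\theta H^i,\qquad v_i=v(a_i,b_i).$$

Since $b_i/a_i\in(1,A)$, there is $D_i>0$ with $c(D_i)=b_i/a_i$. Set $\lambda_i=t(D_i)/(2a_i)=s(D_i)/(2b_i)$. Convexity gives

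$$J(\lambda_iv_i)\le\tfrac12F(2\lambda_ia_i)+\tfrac12f(2\lambda_ib_i)=D_i.$$

For $j<i$, (23) gives $J(\lambda_iv_j)\ge F(Ht(D_i)/2)\ge HD_i/2$. For $j>i$, it gives $J(\lambda_iv_j)\ge f(Hs(D_i)/2)\ge HD_i/2$. The family is $\kappa$-separated for every $\kappa<H/2$. Apply Lemma 10 and let $H\uparrow A^{1/(2N)}$. The upper bound $A^{2/(2N+1)}$ is Theorem 3 with $\rho=1$.

### D.4 THE SHARP ASYMPTOTIC

Fix $N$ and let $\beta\to0$. Define $H$ by

$$A=(2N-1)H^{N+1/2}.$$

Then $H\to\infty$ and $\beta H^{N-1/2}\log H\to0$. We must show $\kappa_N(P)\sim H$. All error terms below depend only on $\beta$ and $N$.

Since $\log\bar\beta\ge-2\beta$,

$$\beta(x-2)\le f(x)\le\beta x,\qquad y/\beta\le s(y)\le y/\beta+2.\tag{24}$$

The formula $F(x)=\log(1+\beta(e^x-1))-\beta x$ also gives

$$\begin{aligned}F(x)&\sim\beta e^x&&\text{if }x\to\infty\text{ and }\beta e^x\to0,\\ t(y)&\sim\log(y/\beta)&&\text{if }y\to0\text{ and }y/\beta\to\infty.\end{aligned}\tag{25}$$

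The second line follows by applying the first at $x=\log(y/\beta)\pm1$.

**Lower estimate.** Assume $P_1=P_2=\beta$, and take $v_i=v(a_i,b_i)$ with

$$a_i=\frac1{2i+1}\quad(0\le i<N),\qquad a_N=0,\qquad b_0=0,\qquad b_i=H^{i-1/2}\quad(1\le i\le N).$$

By (23), at scale $\lambda$ every $v_j$ with $j<i$ has loss at least $F(\lambda a_{i-1})$. Every $v_j$ with $j>i$ has loss at least $f(\lambda b_{i+1})$.

For $i=0$, we have $J(\lambda v_0)=F(\lambda)$, and $f(\lambda b_1)/F(\lambda)\to H$ as $\lambda\to0$. For $i=N$, we have $J(\lambda v_N)=f(\lambda b_N)$, and

$$\lim_{\lambda\to\infty}\frac{F(\lambda a_{N-1})}{f(\lambda b_N)}=\frac{A}{(2N-1)H^{N-1/2}}=H.$$

For each $\beta$, choose $\lambda_0$ and $\lambda_N$ so that these two ratios exceed $H-1$.

For $0<i<N$, put $C_i=(2i-1)(i+\frac12)$ and

$$\lambda_i=C_i\log H+(2i-1)\log(C_i\log H).$$

Then $\lambda_i\sim C_i\log H$, and

$$\begin{aligned}e^{\lambda_ia_{i-1}}&=H^{i+1/2}C_i\log H\sim H\lambda_ib_i,\\ e^{\lambda_ia_i}&=H^{i-1/2}(C_i\log H)^{(2i-1)/(2i+1)}=o(\lambda_ib_i).\end{aligned}$$

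The upper bound in (23) gives $J(\lambda_iv_i)\le(1+o(1))\beta\lambda_ib_i$. Since $i<N$, we have $\beta H\lambda_ib_i\to0$. By (24) and (25), both $F(\lambda_ia_{i-1})$ and $f(\lambda_ib_{i+1})$ are asymptotic to $\beta H\lambda_ib_i$. The family is therefore $(1-o(1))H$-separated, and Lemma 10 gives $\kappa_N(P)\ge(1-o(1))H$.

**Upper estimate.** Let $P$ be any posterior with smallest mass $\beta$. Apply the argument of Appendix C.2 with $\rho=1$ and the levels

$$d_j=\beta(2j-1)(j-\tfrac12)H^{j-1/2}\log H,\qquad1\le j\le N.$$

Each level satisfies $d_j\to0$ and $d_j/\beta\to\infty$. By (24) and (25), $c_j\sim(2j-1)H^{j-1/2}$. In the cases (20) and (21), it follows that $E\le(1+o(1))HD$.

In the remaining case, $x_j\ge1\ge x_{j+1}$ implies $d_j\le D\le E\le d_{j+1}$. We may assume $E\ge HD$. Then $E\ge Hd_j$ and $D\le d_{j+1}/H$. Since $1\le j<N$, (25) applies to both of these bounds, so

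$$\frac{t(E)}{t(D)}\ge\frac{t(Hd_j)}{t(d_{j+1}/H)}\longrightarrow\frac{2j+1}{2j-1}.$$

Also $c_{j+1}/c_j\sim H(2j+1)/(2j-1)$. The second inequality in (22) now gives $s(E)/s(D)\le(1+o(1))H$. By (24), $s(y)\sim y/\beta$ uniformly for $y\ge d_1$. Hence $E\le(1+o(1))HD$, uniformly over instances and scales.

This proves (10) and completes Theorem 4(b). Every nontrivial lower bound above came from a separated family, so Lemma 10 also proves Theorem 4(c). □

## E KNOWN AND APPROXIMATELY KNOWN SCALES

*Proof of Proposition 5.* Put $\eta=\varepsilon/12$, $d=f(\eta)$, $\delta=d/m$, and $\rho=1+2\eta$. Lemma 6 gives $F(x)\le e^xf(x)\le f(e^xx)$. Taking $x=t(d)\le s(d)=\eta$ shows that $c(d)\le e^\eta$. By (12), $f'(x)\ge\beta x/4$ on $[0,1]$, so $d\ge\beta\eta^2/8$.

Repeat the tangent construction of Appendix C.1, now with the least $I$ such that $\delta(1+\eta)^I\ge\delta+1+1/\eta$. Since $m\le1/\beta$, we have $I=O\big(\varepsilon^{-1}\log\frac1{\beta\varepsilon}\big)$. Also include the minorant $P_h(y-1)$ in the maximum defining $\widetilde\psi_h$.

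Inequality (17) now holds for all $y\ge\log P_h$. Indeed, $\psi_h\le1$ on $[\log P_h,0]$, so this interval lies between the outermost nodes. To the right of the last node, $\widetilde\psi_h\ge\psi_h-1\ge1/\eta$, which gives $\psi_h\le(1+\eta)\widetilde\psi_h$. Define

$$\widetilde J(r)=\min\Big\{\sum_h\widetilde\psi_h(r_h-z):\ z\in\mathbb R,\ r_h-z\ge\log P_h\text{ for all }h\Big\}.$$

This function is finite, convex, and polyhedral. The minimizer in (16) is feasible here, because $P_he^{-r_h}\le\mathbb E_Pe^{-r}$. Together with (17), this yields

$$0\le\widetilde J\le J\le(1+\eta)\widetilde J+\eta d.\tag{26}$$

Thus $B=\{\widetilde J\le d\}$ is $\rho$-accurate at level $d$. Let $\gamma$ be its gauge, and let $S$ minimize

$$G(r_S)=\max\{\widetilde J(r_S),\,d\,\gamma(r_S)\}.$$

The epigraph of $\widetilde J$ has a linear description with $O(m)$ variables and $O(mI)$ constraints. Multiplying its constant terms by the gauge variable, as in (18), describes the epigraph of $\gamma$. Hence minimizing $G$ is a MILP of the stated size.

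By convexity and $\widetilde J(0)=0$, we have $G=d\gamma$ on $B$ and $G=\widetilde J$ outside $B$. Let $r^*$ be a KL-optimal residual, with loss $D$.

If $r^*\notin B$, then $d<\widetilde J(r^*)\le D$ and $\widetilde J(r_S)\le G(r^*)\le D$. So (26) gives $J(r_S)\le\rho D$.

If $r^*\in B$, then $\gamma(r_S)\le\gamma(r^*)\le1$. These are the only properties of the selected subset used to derive (20), including the case $D=0$. Therefore $J(r_S)\le\rho^2c(d)^2D$.

In both cases, $J(r_S)\le e^{6\eta}D\le(1+\varepsilon)D$. □

**Bounded scale uncertainty.** Fix $R>1$, let $\beta\to0$, and put $H=A^{(1-1/R)/2}$. Take

$$v_0=-\frac{\log A}{R}\,\mathbf e_1,\qquad v_1=A^{(1+1/R)/2}\,\mathbf e_1.$$

By (24) and (25), $J(v_0)\sim H^{-2}$, $J(v_1)\sim H^{-1}$, and $J(Rv_1)\sim R/H$. Moreover, $J(Rv_0)=F(\log A)\to\log2$. The pair is thus $\Omega_R(H)$-separated at the scales $1$ and $R$. In the instance built in Lemma 10, every subset loses a factor $\Omega_R(H)$ at one of these two scales.
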